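# Truthful Online Crowd Sensing in Large Markets: Frugality Ratio 2+ε and a Sharp Threshold at 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd sensing platform must buy a service of value $R$ from users who have private costs and arrive in random order. The value function is monotone submodular and can be evaluated only on users who have arrived. The payment is compared with $C(\gamma R)$, the least true cost of a service $\gamma$ times larger. For markets of small users, Sun obtained $\gamma=24$ in random order and $\gamma=8$ for i.i.d. users.

We also assume that each user's value is a sufficiently small fraction of $R$. For every fixed $\gamma>2$, we give a truthful polynomial-time mechanism that, with high probability, completes the service and pays at most $C(\gamma R)$. We then determine when a payment of $\beta\,C(\gamma R)$ can be guaranteed for a constant $\beta$. This is possible exactly when $\gamma>4/3$, and the optimal $\beta$ is $\Theta(1/(\gamma-4/3))$. For weighted coverage with visible location sets, the threshold is $1$. No bound on the range of the costs or on the number of users is needed.

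## 1 Introduction

Crowd sensing platforms obtain traffic, noise and air-quality measurements from smartphone owners. These users bear costs that only they know, and they must be hired or turned away when they appear. A platform with a fixed budget tries to maximize the value it buys. A platform with a *service constraint* must reach a value $R$ and tries to pay little.

Sun [1] studied the service constraint for monotone submodular values. The main theorem of that paper states that the online mechanism SOS is computationally efficient, individually rational, service feasible and truthful, respects consumer sovereignty, and has a constant *frugality ratio*. A ratio $\gamma$ means that the payment is at most $C(\gamma R)$, the least true cost of value $\gamma R$. The ratios given there are $8$ in the i.i.d. model and $24$ in the secretary model, in the limit of small users. They are derived in expectation and with constant probability, respectively.

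The main difficulty is that the platform does not know the scale of $C(\gamma R)$. Cheap users may look sufficient for a long time and then turn out to be redundant. Until that happens, hiring one expensive user may exceed the benchmark by an arbitrary factor.

We allow a payment of $\beta\,C(\gamma R)$, so that $\beta=1$ is the original problem. Our guarantees hold in the secretary model, and hence in the i.i.d. model. They hold with probability $1-\delta$ whenever each user's value is at most $R/(\kappa\ln(1/\delta))$, where $\kappa$ depends only on $\gamma$ and $\beta$. The contributions are the following.

- **Frugality ratio $2+\varepsilon$.** For $\gamma>2$, we attain every $\beta>1/(\gamma-1)$, and in particular $\beta=1$. This replaces both $24$ and $8$ by any constant above $2$.
- **The exact threshold for constant overpayment.** A finite $\beta$ is attainable for monotone submodular values if and only if $\gamma>4/3$. The infimum $\beta^*(\gamma)$ of the attainable factors satisfies
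$$\frac{1}{12(\gamma-4/3)}\le\beta^*(\gamma)\le\frac{1.85}{\gamma-4/3}.$$
- **Coverage is easier.** If the value is the weight of the sensed locations, and each user's locations are seen on arrival, a finite $\beta$ is attainable if and only if $\gamma>1$.

We do not determine the optimal ratio at $\beta=1$. It lies between $e/(e-1)$ and $2$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes an offline procedure used by the online mechanisms of Section 5. Section 6 proves the lower bounds, and Section 7 concludes. The frugality proofs are in the appendices.

## 2 Background and Related Work

Payment minimization under a service constraint was studied for additive values by Singer and Mittal [2] and by Zhao, Ma and Liu [3]. For submodular values, we know of no published ratios better than those of [1].

The budget-constrained problem was introduced by Singer [4]. For offline large markets, Anari, Goel and Nikzad [5] proved that $e/(e-1)$ is the optimal factor for additive values. For submodular values they obtained $2$ in exponential time and $3$ in polynomial time, and Jalaly and Tardos [6] improved the latter to about $2.58$. Constant-competitive online mechanisms appear in [7, 8, 9]. Like [1, 4, 7], we pay in proportion to marginal value. Budget-feasible mechanisms receive the budget as input, however, and it fixes the scale of their prices. Section 6 shows that the absence of this input is a real obstacle.

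Several of our tools have precedents.

- Abdi et al. [10] obtain $1-1/e-o(1)$ for the monotone submodular secretary problem with a large cardinality bound and no payments. They pace the algorithm by prices and use the length of time during which an element would have been accepted. The same quantity appears in Appendix A.
- Reinserting earlier arrivals to simulate independent samples is used in [11, 12].
- Analysing a greedy algorithm on a sample by deferring the sampling coins is a classical device; see [13].
- Our coverage rule uses the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [14].
- The cost distribution in Section 6 is of the type used in [5]. The special case $\gamma\ge e/(e-1)$ of our lower bound is their bound adapted to a service constraint.

## 3 System Model and Problem Formulation

### 3.1 System Model

There is a finite set $\mathcal U$ of users, and user $i$ has a private cost $c_i>0$. The value function $V$ is monotone and submodular, with $V(\emptyset)=0$. Write
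$$V_i(S)=V(S\cup\{i\})-V(S),\qquad v=\max_iV(\{i\}),\qquad c(S)=\sum_{i\in S}c_i .$$
The platform can evaluate $V$ on sets of users who have arrived. In the *coverage model*, user $i$ reveals a set $\Gamma_i$ of locations together with their weights $\omega_e\ge0$, and $V(S)$ is the weight of $\bigcup_{i\in S}\Gamma_i$.

In the *secretary model*, the instance is fixed and the arrival times are independent and uniform on $[0,1]$. The deadline is $1$. If only the order is random and $|\mathcal U|$ is known, the platform can generate such times itself. The *i.i.d. model* reduces to this one by conditioning on the realized users.

An arriving user submits a positive bid. The platform decides at once whether the user joins the winner set $S$, and at what payment. Losers are paid nothing. As in the sequential model of [1], only costs can be misreported.

### 3.2 Problem Formulation

A mechanism is *truthful* if bidding one's cost is a dominant strategy for every arrival order and every outcome of its coins. It is *individually rational* if each winner is paid at least its bid. It satisfies *consumer sovereignty* if every user has a positive chance of winning with a sufficiently low bid, whatever the others bid.

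Let $C(x)=\min\{c(T):V(T)\ge x\}$.

**Definition 1.** A mechanism with inputs $R$ and $\delta\in(0,1/2]$ is *$(\gamma,\beta)$-frugal* if there is a constant $\kappa$ with the following property. On every instance with $V(\mathcal U)\ge\gamma R$ and $R\ge\kappa v\ln(1/\delta)$, with probability at least $1-\delta$,
$$V(S)\ge R\qquad\text{and}\qquad\text{total payment}\le\beta\,C(\gamma R).$$
The pair $(\gamma,\beta)$ is *attainable* if some truthful, individually rational online mechanism is $(\gamma,\beta)$-frugal.

Throughout, $L=\gamma R$, $C=C(L)$, and $\bar V=\min\{V,L\}$. The function $\bar V$ is also monotone and submodular. The parameter $\varepsilon\le1/20$ is the reciprocal of an integer and is chosen in terms of $\gamma$ and $\beta$.

"W.h.p." means with probability at least $1-a_1e^{-a_2R/v}$, where $a_1,a_2>0$ depend only on these parameters. We may therefore take union bounds over constantly many events, and assume that $v/R$ is smaller than any given constant.

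We use two standard concentration bounds.

**Fact 1.** Toss finitely many coins $\xi_j\in\{0,1\}$ in sequence. Suppose that the weight $x_j\in[0,u]$ and the conditional success probability $\pi_j$ are determined before coin $j$ is tossed. Put $X=\sum x_j\xi_j$ and $\mu=\sum x_j\pi_j$. For $s>0$, each of the events
$$X\le(1-\varepsilon)\mu-s,\qquad X\ge(1+\varepsilon)\mu+s$$
has probability at most $e^{-\varepsilon s/u}$.

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponentials of the partial sums of $\frac\varepsilon u((1-\varepsilon)\mu-X)$ and of $\frac\varepsilon u(X-(1+\varepsilon)\mu)$ are supermartingales. Apply Markov's inequality. ∎

**Fact 2** ([15]). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$-th. If $0\le Z-Z_i\le v$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then
$$\Pr(|Z-\mathbb EZ|\ge s)\le2\exp\Big(-\frac{s^2}{2v(\mathbb EZ+s/3)}\Big).$$

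## 4 Offline Procedure under the Service Constraint

A small sample cannot estimate $C$ within any bounded factor. It can, however, produce a list of constant length that contains a usable budget.

The *greedy algorithm* on a set $X$ maintains a set $A$. It repeatedly adds the user of $X$ with $\bar V_i(A)>0$ whose *ratio* $c_i/\bar V_i(A)$ is smallest. Ties are broken by a fixed order of the users. We write costs in place of bids, which Lemma 1 will justify.

> **Algorithm 1: candidate budgets**
> 1. Let $X$ be the set of users arriving in $[0,\varepsilon]$. Run the greedy algorithm on $X$ from $\emptyset$ until no user can be added.
> 2. Mark each step that increases $\lfloor\bar V(A)/(\varepsilon^2L)\rfloor$.
> 3. Let $J=\lceil\log_{1+\varepsilon}(2/\varepsilon^2)\rceil$. Return the set $\mathcal B$ of all numbers $\varepsilon\ell L(1+\varepsilon)^j$, where $\ell$ is the ratio of a marked step and $0\le j\le J$.

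The list has at most $(J+1)/\varepsilon^2$ members.

For the analysis, we generate the greedy run by an *exploration* of the whole population. Among the unexamined users with positive marginal value, examine the one with the smallest ratio. Call its current marginal value its *mass* $w_i$. Then toss the coin that decides whether it belongs to $X$, and add it to $A$ if it does. The added users are exactly the greedy choices. By submodularity, the ratios of successive examined users are nondecreasing.

**Theorem 1.** Suppose $V(\mathcal U)\ge L$. W.h.p. the exploration has total mass at most $2L/\varepsilon$, and there are $B\in\mathcal B$ and $O\subseteq\mathcal U\setminus X$ such that
$$c(O)\le B\le(1+\varepsilon)C,\qquad \bar V(O)\ge L_0:=(1-5\varepsilon)L .$$

*Proof.* Let $\theta=\varepsilon^2L$. For $0\le h<\varepsilon^{-2}$, let block $h$ consist of the users examined while $h\theta\le\bar V(A)<(h+1)\theta$. The users added in one block have total mass at most $\theta+v$. By Fact 1 with $s=\theta/2$, w.h.p. every block has mass at most
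$$\frac{3\theta/2+v}{\varepsilon(1-\varepsilon)}\le2\varepsilon L .$$
Summing over the blocks gives the first claim.

Let $P=C/(\varepsilon L)$, and let $E$ be the set of users examined with ratio at most $P$. Every $i\notin E$ has $\bar V_i(E)\le\bar V_i(E\cap X)<c_i/P$. Summing over a set of cost $C$ and value at least $L$ gives $\bar V(E)\ge(1-\varepsilon)L$.

A user's marginal value with respect to all previously examined users is at most its mass. Hence $E$ does not lie inside one block, and so it contains a marked step. Let $E'$ be the prefix of $E$ ending at its last marked step, and let $\ell\le P$ be the ratio of that step. The set $E\setminus E'$ lies inside one block, so $\bar V(E')\ge(1-3\varepsilon)L$. Consequently
$$C':=C((1-3\varepsilon)L)\le c(E')\le 2\ell L/\varepsilon,\qquad \varepsilon\ell L\le C .$$
The numbers generated by $\ell$ run from $\varepsilon\ell L$ to at least $2\ell L/\varepsilon$. Let $B$ be the smallest of them that is at least $C'$. Then $B\le\max\{\varepsilon\ell L,(1+\varepsilon)C'\}\le(1+\varepsilon)C$.

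Finally, fix in advance a set $O'$ attaining $C'$. Order it, and weight each member by its $\bar V$-marginal with respect to its predecessors. The weights sum to a number in $[(1-3\varepsilon)L,L]$, and every subset has value at least its weight. By Fact 1, w.h.p. $O'\cap X$ has weight at most $2\varepsilon L$. Take $O=O'\setminus X$. ∎

## 5 Online Mechanisms under the Service Constraint

### 5.1 Mechanism Design

Our three mechanisms share one frame and differ in how they set the price per unit of marginal value.

> **Algorithm 2: online frame**
> 1. With probability $\delta/2$, offer every user the payment $1$ and skip the remaining steps.
> 2. Offer $0$ during $[0,\varepsilon]$, and compute $\mathcal B$ by Algorithm 1. Rescale the remaining time to $[0,1]$.
> 3. Offer a user $i$ arriving at time $t$ the payment $p(t)V_i(S)$, where $p(t)$ is set by one of the rules below.
> 4. Stop when $V(S)\ge R$, or when an instruction of the rule cannot be carried out.
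>
> A user wins, and is paid the offer, exactly when its bid is at most the offer.

The first rule raises the price only when the service falls behind a linear schedule. After the initial sample, it ignores rejected users entirely.

> **Rule PACE**
> 1. Let $\Lambda=\{\varepsilon B(1+\varepsilon)^j/R: B\in\mathcal B,\ 0\le j\le J\}$. Put $F=|\Lambda|$, $M=F/\varepsilon$ and $q=R/(M-F)$.
> 2. Divide time into $M$ equal rounds. Start with the lowest price in $\Lambda$ and with $D=0$.
> 3. At the end of a round, if $V(S)\ge D+q$, increase $D$ by $q$. Otherwise the round *fails*, and the price moves to the next member of $\Lambda$.

The second rule learns from a virtual greedy run, which hires nobody and may reuse departed users. By time about $3/4$, this run has value about $3L/4$. We will show that the last time at which it sees a user is stochastically earlier than a real arrival time. The real users therefore face prices at least as generous in distribution.

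> **Rule REPLAY**, with parameter $b>0$
> 1. Put $K=1/\varepsilon$, $\eta=1-4^{-1/(K+1)}$, $t_k=1-(1-\eta)^k$ and $g_k=(1-11\varepsilon)Lt_k$. Start with price $0$ and $A_0=\emptyset$.
> 2. At time $t_k$, for $k=1,\dots,K$, form a set $X_k$. It contains all users who arrived in $(t_{k-1},t_k]$, and each user who arrived in $(0,t_{k-1}]$ independently with probability $\eta$.
> 3. Run the greedy algorithm on $X_k$ from $A_{k-1}$ until the value is at least $g_k$. Let $A_k$ be the result and $T_k=A_k\setminus A_{k-1}$.
> 4. Let $B_k$ be the least member of $\mathcal B$ with $(1+2\varepsilon)\eta B_k\ge\max_{j\le k}c(T_j)$. Set the price to $p_k=bB_k/R$.

The third rule is for coverage. It uses a second sample to estimate the weight of locations that unseen users will cover. Let $Q$ be a Poisson variable with mean $r=2\ln(2/\varepsilon^2)$, and define
$$h(j)=1-\Big(-\frac{1-\varepsilon}{\varepsilon}\Big)^j\Pr(Q\ge j).$$

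> **Rule COVER**
> 1. Keep the price at $0$ until rescaled time $\varepsilon$. Let $X'$ be the set of users arriving in this period.
> 2. For $B\in\mathcal B$, put $P_B=B/(\varepsilon L)$, and let $A_B$ consist of the greedy choices of Algorithm 1 with ratio at most $P_B$. Let $N_e$ count the users $i\in X'$ with $e\in\Gamma_i$ and $c_i\le P_B\bar V_i(A_B)$. Put $Y_B=\sum_e\omega_eh(N_e)$, summed over the locations not covered by $A_B$.
> 3. Say that $B$ *passes* if $V(A_B)+\max\{Y_B,0\}\ge(1-8\varepsilon)L$. Let $\hat B$ be the least passing budget. Use the price $2\hat B/(\varepsilon^3L)$ from now on.

Since $h(0)=0$, only observed locations contribute to $Y_B$.

### 5.2 Mechanism Analysis

**Lemma 1.** All three mechanisms are truthful and individually rational.

*Proof.* Fix the arrival times and the coins. The offer to a user does not depend on its own bid. A truthful bid accepts the offer exactly when doing so gives nonnegative utility, and a winner receives at least its bid. ∎

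**Lemma 2.** For fixed parameters, all three mechanisms use polynomially many value queries and arithmetic operations.

*Proof.* There are at most $K+1$ greedy runs, each using $O(|\mathcal U|^2)$ queries. Each offer needs one marginal value. COVER also scans the sampled location sets once for each member of $\mathcal B$. ∎

**Lemma 3.** All three mechanisms satisfy consumer sovereignty.

*Proof.* A bid of at most $1$ wins with probability at least $\delta/2$. ∎

This chance is small, but for the first arrival it has to be. That user's offer depends on no bids. If it were positive with probability greater than $\delta$, scaling all costs towards zero would violate Definition 1.

**Lemma 4.** Let $\gamma>2$ and $\beta>1/(\gamma-1)$. For sufficiently small $\varepsilon$, PACE is $(\gamma,\beta)$-frugal.

**Lemma 5.** Let $\gamma>4/3$ and $\beta>b>4\ln4/(3\gamma-4)$. For sufficiently small $\varepsilon$, REPLAY is $(\gamma,\beta)$-frugal.

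**Lemma 6.** Let $\gamma>1$ and $\varepsilon\le(1-1/\gamma)/14$. In the coverage model, COVER is $(\gamma,3/\varepsilon^3)$-frugal.

These are proved in Appendices A, B and C. Together, the six lemmas give the main theorem.

**Theorem 2.** Consider monotone submodular values in the secretary or i.i.d. model. In each case below there is a computationally efficient, truthful and individually rational online mechanism that satisfies consumer sovereignty and is $(\gamma,\beta)$-frugal in the large-market sense of Definition 1.

1. $\gamma>2$ and $\beta>1/(\gamma-1)$. In particular, every frugality ratio above $2$ is attained.
2. $\gamma>4/3$ and $\beta>4\ln4/(3\gamma-4)$.
3. The coverage model, $\gamma>1$, and $\beta$ a sufficiently large constant depending on $\gamma$.

## 6 Performance Limits

The following bound holds even with unlimited computation. It uses the fact that $V$ is available only on users who have arrived. The hard instances have i.i.d. users.

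**Theorem 3.** If $(\gamma,\beta)$ is attainable for monotone submodular values, then for every $t\in[0,1)$,
$$\frac1\gamma\le t+\beta(1-t)\big(1-e^{-(1-t)/\beta}\big).\tag{1}$$
The case $t=0$ also holds in the coverage model.

*Proof.* Fix $\zeta>0$, take $\delta=1/R$, and let $R\to\infty$. Put $a=e^{-(1-t)/\beta}$. Let $W$ have distribution function $a/(1-x)$ on $[0,1-a]$, so that $\mathbb EW=1-a+a\ln a$.

Let $L^+=L+L^{2/3}$, and draw $\lceil(2-t)L^+\rceil$ users independently. With probability $1/(2-t)$ a user is *cheap* and has cost $\zeta/(4\beta L)$. Otherwise it is *expensive*, and its cost is an independent copy of $\max\{\zeta,W\}$. With $N=\lceil tL^++L^{2/3}\rceil$, consider
$$V^{(1)}(S)=|S|,\qquad V^{(2)}(S)=\min\{|S\cap\text{cheap}|,N\}+|S\cap\text{expensive}|.$$
Both functions are monotone and submodular with $v=1$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

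- There are at least $L$ cheap users, and at most $N$ of them arrive by time $t$.
- $V^{(2)}(\mathcal U)\ge L$.
- $c(\mathcal U)\le(1-t)L(\mathbb EW+\zeta)+o(L)$.

Under $V^{(1)}$ we then have $\beta C<\zeta$, so a successful run hires no expensive user. The two functions agree on all sets of users who arrive by time $t$. Hence, under $V^{(2)}$, with probability $1-o(1)$ no expensive user is hired by time $t$.

Now work under $V^{(2)}$. Let $\Xi$ be the sum of $(1-\text{payment})^+$ over the expensive winners who arrive after $t$. Cheap users supply value at most $N$. So with probability $1-o(1)$,
$$\Xi\ge R-N-\beta C\ge R-tL-\beta(1-t)L(\mathbb EW+\zeta)-o(L).$$

For an upper bound, fix everything except the cost of one expensive user $i$. By truthfulness, all its winning bids receive the same payment $x$. By individual rationality, it wins only if $c_i\le x$. Its expected contribution to $\Xi$ is thus at most $(1-x)^+\Pr(W\le x)\le a$. It follows that $\mathbb E\Xi\le a(1-t)^2L+o(L)$.

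Since $\Xi\ge0$, we may compare the two bounds. Letting $R\to\infty$ and then $\zeta\to0$ gives
$$1/\gamma\le t+\beta(1-t)(1-a+a\ln a)+a(1-t)^2 .$$
This is (1), because $\beta\ln a=-(1-t)$.

For $t=0$, use only $\lceil L^+\rceil$ expensive users, each covering its own location of weight $1$. The same two bounds on $\Xi$ apply with $N=0$. ∎

**Corollary 1.** In the setting of Definition 1, a finite $\beta$ is attainable for monotone submodular values if and only if $\gamma>4/3$. In that range,
$$\frac1{12}\le\Big(\gamma-\frac43\Big)\beta^*(\gamma)\le\frac43\ln4<1.85 .$$
In the coverage model, a finite $\beta$ is attainable if and only if $\gamma>1$. In both models, $\beta=1$ requires $\gamma\ge e/(e-1)$.

*Proof.* Theorem 2 gives the upper bounds. Take $t=1/2$ in (1) and use $1-e^{-x}\le2x/(2+x)$. This gives $1/\gamma\le\frac12+\frac{\beta}{4\beta+1}$, that is,
$$\gamma-\frac43\ge\frac{2}{3(6\beta+1)}>0 .$$
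For $\beta\ge1/2$, the middle term is at least $1/(12\beta)$. For $\beta\le1/2$, the case $t=0$ gives $\gamma\ge1/\beta$, and so $\gamma-4/3\ge1/(3\beta)$. The remaining claims follow from $1/\gamma\le\beta(1-e^{-1/\beta})<1$. ∎

The barrier at $4/3$ comes from online arrival. For $t=1/2$, the cheap users and all late expensive users together have value $3L/4+o(L)$ under $V^{(2)}$. Thus $\gamma<4/3$ is impossible even if the platform observes true costs and pays only those.

## 7 Conclusions

In large markets, truthful online procurement of a monotone submodular service has frugality ratio at most $2+\varepsilon$. If a constant payment factor is allowed, the exact threshold is $4/3$ in general and $1$ for coverage. We have not optimized the constant $\kappa$, which is very large for COVER. The optimal ratio at $\beta=1$ remains open within $[e/(e-1),2]$.

## Appendix A: Proof of Lemma 4

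In all three appendices we assume that step 1 of Algorithm 2 is not taken, and prove success w.h.p. For $\kappa$ large enough, the total failure probability is then at most $\delta$.

We condition on a sample $X$ satisfying Theorem 1, which fixes $\mathcal B$, $B$ and $O$. The users of $\mathcal U'=\mathcal U\setminus X$ have independent uniform arrival times in the rescaled interval.

For PACE, let $p_j$ be the price in round $j$, and put
$$\sigma=\frac{1+\varepsilon}{1-\varepsilon},\qquad d=(1-5\varepsilon)\gamma-2\sigma^2 .$$
Since $d\to\gamma-2>0$ as $\varepsilon\to0$, we may assume $d\ge\varepsilon$. Also $qM=R/(1-\varepsilon)$ and $M\ge1/\varepsilon$, so $q(M+1)\le\sigma R$.

At the start of each round $k$ that is played, $V(S)\ge D$ and $D\le(k-1)q$. If that round fails, it therefore gains less than $q$ and ends with $V(S)<kq$.

**Step 1: a failed round has few willing users.** Condition on the winners before round $k$ and their arrival times. This history determines the price $p(t)$ and the winner set $S_t$ at all earlier times. For any other user $i$, let $I_i$ be the set of earlier times with $c_i\le p(t)V_i(S_t)$, and let $y_i$ be its length.

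The history occurs exactly when its winners arrive at the stated times and no other user $i$ arrives in $I_i$. Conditionally, the other arrival times are therefore independent, and that of $i$ is uniform on $[0,1]\setminus I_i$.

We may thus generate round $k$ as follows. Give each of these users an independent uniform position in the round. In order of position, toss a coin with success probability $1/(M(1-y_i))$ to decide whether $i$ arrives there. Give the coin the weight $V_i(S)$ if $i$ would win at that moment, and weight $0$ otherwise. The gain of the round is the total weight of the successful coins.

Let $m_i$ be the marginal value of $i$ at the end of the round. If the round fails and $c_i\le p_km_i$, then the coin of $i$ had weight at least $m_i$. Fact 1 with $s=\varepsilon q$ shows that, w.h.p., every failed round $k$ satisfies
$$\sum_{i\in\mathcal U':\,c_i\le p_km_i}\frac{m_i}{1-y_i}\le\sigma qM .\tag{2}$$

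**Step 2: a failed round bounds the prices.** Fix a failed round $k$ and write $P=p_k$. For $z>0$, let $y(z)=|\{j<k:p_j\ge z\}|/M$.

Consider a user with $c_i\le Pm_i$, and put $\rho=c_i/m_i$. It would have won throughout every earlier round with price at least $\rho$. Hence $y_i\ge y(z)$ for all $z\ge\rho$, and
$$(P-\rho)(1-y_i)\le\int_\rho^P(1-y(z))\,dz\le\int_0^P(1-y(z))\,dz=P-\frac1M\sum_{j<k}p_j .$$
Multiply by $m_i/(1-y_i)$, sum, and apply (2). Since $\sum_{i\in O}m_i\ge L_0-kq$ and $c(O)\le B$, we get
$$P(L_0-kq)-B\le\sum_{i\in O}(Pm_i-c_i)^+\le\sigma q\Big(MP-\sum_{j<k}p_j\Big).$$

Define $\Pi_k=q\big(\sum_{j<k}p_j+(M-k+1)P\big)$. The last inequality becomes
$$\sigma\Pi_k+P\big(L_0-kq-\sigma q(2M-k+1)\big)\le B .$$
The coefficient of $P$ is at least $L_0-2\sigma q(M+1)\ge dR$. Moreover, $\Pi_k\le qMP\le\sigma RP$. Therefore
$$p_k\le\frac{B}{\varepsilon R},\qquad \Pi_k\le\frac{B}{\sigma+d/\sigma}.\tag{3}$$

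**Step 3: service and payment.** The set $\Lambda$ contains a price of at least $2B/(\varepsilon R)$. By (3), no round fails at the highest price, so at most $F-1$ rounds fail. Since $M-F$ successful rounds give $V(S)\ge R$, the service is completed.

At the start of a played round $j$ we have $V(S)\ge q(j-F)$. The final value is less than $R+v\le R+q$. So the value bought from round $j$ onward is at most $q(M-j+1)$. Put $p_0=0$, and keep $p_j$ constant after the mechanism stops. Summation by parts gives
$$\text{total payment}\le\sum_{j=1}^M(p_j-p_{j-1})\,q(M-j+1)=q\sum_{j=1}^Mp_j .$$

The set $\Lambda$ contains a geometric sequence of ratio $1+\varepsilon$ from $\varepsilon B/R$ to beyond $B/(\varepsilon R)$. If $k$ is the last failed round, all later prices are thus at most $\max\{(1+\varepsilon)p_k,\ \varepsilon B/R\}$. If no round fails, all prices are at most $\varepsilon B/R$. In either case, (3) gives
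$$\text{total payment}\le\Big(\frac{1+\varepsilon}{\sigma+d/\sigma}+\sigma\varepsilon\Big)(1+\varepsilon)\,C .$$
The coefficient of $C$ tends to $1/(\gamma-1)$ as $\varepsilon\to0$. ∎

## Appendix B: Proof of Lemma 5

We first record a standard property of marginal prices. Suppose the mechanism is still running at the deadline, and each user $i$ of a set $T$ met a positive unit price $p(i)$. Each $i\in T\setminus S$ refused its offer, so $V_i(S)<c_i/p(i)$ at the end. By submodularity,
$$V(S)\ge V(T)-\sum_{i\in T}\frac{c_i}{p(i)} .\tag{4}$$

The virtual run does not depend on $S$, and for the analysis we continue it even if the service is completed. Note that $K\eta\le\ln4$ and $\eta\le2\varepsilon$.

In a sequence of independent trials with success probability $\eta$, the first success is trial $k$ with probability $t_k-t_{k-1}$. Hence $X_1,\dots,X_K$ are independent, and each contains every user of $\mathcal U'$ independently with probability $\eta$.

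**Step 1: each virtual stage is cheap.** We claim that, w.h.p., every stage $k$ reaches $g_k$ and
$$c(T_k)\le(1+2\varepsilon)\eta B .\tag{5}$$
Condition on the earlier stages, assumed successful. Generate stage $k$ by exploring $\mathcal U'$ as in Section 4, and let $w$ be the total examined mass.

Write $L_1=(1-11\varepsilon)L$. The added mass is at most $g_k-g_{k-1}+v=\eta(L_1-g_{k-1})+v$. By Fact 1 with $s=\varepsilon\eta L/2$, w.h.p.
$$w\le\frac{L_1-g_{k-1}+\varepsilon L}{1-\varepsilon}\le L_1-g_{k-1}+3\varepsilon L\le w^*:=L_0-g_k-\varepsilon L .\tag{6}$$
The last step uses $g_k-g_{k-1}\le2\varepsilon L$.

Suppose the exploration ran out of users at a set $A$ with $\bar V(A)<g_k$. Then every user of $O$ with positive marginal value was examined, so $w\ge\sum_{i\in O}\bar V_i(A)\ge L_0-g_k$. This contradicts (6), and so the target is reached.

Next take any nonempty prefix $E$ of the exploration, and let $\rho$ be the ratio of its last user. Let $A$ be the current set just before that user's coin is tossed, so that $\bar V(A)<g_k$. A user outside $E$ has $\rho\bar V_i(A)-c_i\le0$. A user in $E$ has $\rho w_i-c_i\ge\max\{0,\rho\bar V_i(A)-c_i\}$. Therefore
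$$\rho\,w(E)-c(E)\ge\sum_{i\in O}\big(\rho\bar V_i(A)-c_i\big)\ge\rho(L_0-g_k)-B .$$
If $w(E)\le w^*$, this gives $c(E)+\rho\varepsilon L\le B$. Such a prefix costs at most $B$, and each of its users costs at most $Bv/(\varepsilon L)$.

Give an examined user the weight $c_i$ if the prefix ending with it has mass at most $w^*$, and weight $0$ otherwise. This weight is determined before the user's coin is tossed. Fact 1 with $u=Bv/(\varepsilon L)$ and $s=\varepsilon\eta B$, together with (6), proves (5).

In particular, every $B_k$ exists and is at most $B$. The total payment is at most
$$p_K(R+v)\le b(1+\varepsilon)^2C\le\beta C$$
for small $\varepsilon$.

**Step 2: real arrivals dominate virtual ones.** Give each user $i\in\mathcal U'$ two labels in $\{0,\dots,K\}$:

- The real label $\lambda_i$ is the number of the times $t_1,\dots,t_K$ that precede its arrival.
- The virtual label $\lambda'_i$ is the last $k$ with $i\in X_k$, or $0$ if there is none.

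Each of the vectors $\lambda$ and $\lambda'$ has independent coordinates. For $1\le k\le K$,
$$\Pr(\lambda_i\ge k)=(1-\eta)^k\ge1-(1-\eta)^{K+1-k}=\Pr(\lambda'_i\ge k).\tag{7}$$
The inequality holds because the two powers have product $1/4$, and hence sum at least $1$.

For a fixed vector $0<p_1\le\dots\le p_K$, define
$$Z_p(\lambda)=\max_{T\subseteq\{i:\lambda_i\ge1\}}\Big(\bar V(T)-\sum_{i\in T}\frac{c_i}{p_{\lambda_i}}\Big)\in[0,L].$$
This function is nondecreasing in every label, so (7) gives $\mathbb EZ_p(\lambda)\ge\mathbb EZ_p(\lambda')$.

Let $T$ attain the maximum. Setting $\lambda_i=0$ leaves $Z_p$ unchanged if $i\notin T$. If $i\in T$, it lowers $Z_p$ by at most $\bar V_i(T\setminus\{i\})-c_i/p_{\lambda_i}\le v$. By submodularity these decreases sum to at most $Z_p$. Thus Fact 2 applies to both $Z_p(\lambda)$ and $Z_p(\lambda')$.

The rule can produce at most $|\mathcal B|^K$ price vectors. By a union bound, w.h.p. all of them satisfy
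$$Z_p(\lambda)\ge Z_p(\lambda')-\varepsilon L .\tag{8}$$
In particular, (8) holds for the vector actually produced.

**Step 3: the service is completed.** Every $i\in T_k$ has $\lambda'_i\ge k$, and $c(T_k)/p_k\le(1+2\varepsilon)\eta R/b$. Taking $T=A_K$ gives
$$Z_p(\lambda')\ge g_K-(1+2\varepsilon)\frac{R\ln4}{b}.$$
If the service were incomplete at the deadline, (4) would give $R>V(S)\ge Z_p(\lambda)$. By (8),
$$1>(1-11\varepsilon)\gamma\Big(1-\frac1{4(1-\eta)}\Big)-(1+2\varepsilon)\frac{\ln4}{b}-\varepsilon\gamma .$$
As $\varepsilon\to0$, the right side tends to $3\gamma/4-(\ln4)/b>1$. This is a contradiction for small $\varepsilon$. ∎

## Appendix C: Proof of Lemma 6

**Step 1: the estimator.** Let $u=(1-\varepsilon)/\varepsilon\ge1$. Markov's inequality gives $|h(j)|\le H:=1+\mathbb Eu^Q$, a constant. If $N$ is binomial with parameters $m\ge1$ and $\varepsilon$, then
$$
\begin{aligned}
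1-\mathbb Eh(N)&=(1-\varepsilon)^m\,\mathbb E\sum_{j\le Q}(-1)^j\binom mj\\
&=(1-\varepsilon)^m\,\mathbb E\Big[(-1)^Q\binom{m-1}{Q}\Big]=(1-\varepsilon)^me^{-r}\mathcal L_{m-1}(r).
\end{aligned}
$$
Here $\mathcal L_n(x)=\sum_j\binom nj(-x)^j/j!$ is the Laguerre polynomial, which satisfies $|\mathcal L_n(x)|\le e^{x/2}$ for $x\ge0$ [16]. Hence
$$|\mathbb Eh(N)-1|\le e^{-r/2}=\varepsilon^2/2 .\tag{9}$$

**Step 2: the test is accurate.** For $B'\in\mathcal B$, let
$$E_{B'}=\{i\in\mathcal U':c_i\le P_{B'}\bar V_i(A_{B'})\},\qquad G_{B'}=A_{B'}\cup E_{B'} .$$
In the exploration of Theorem 1, every user of $G_{B'}$ was examined with ratio at most $P_{B'}$, while the current set was contained in $A_{B'}$. The bound on the total mass therefore gives
$$c(G_{B'})\le\frac{2B'}{\varepsilon^2},\qquad\sum_{i\in E_{B'}}\bar V_i(A_{B'})\le\frac{2L}{\varepsilon}.\tag{10}$$

Suppose $V(A_{B'})<(1-8\varepsilon)L$. Then $V$ and $\bar V$ have the same marginal values at $A_{B'}$, so $V(G_{B'})-V(A_{B'})\le2L/\varepsilon$. Applying (9) to each location shows that $\mathbb EY_{B'}$ is within $\varepsilon L$ of this difference.

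Changing whether a user $i\in E_{B'}$ belongs to $X'$ changes $Y_{B'}$ by at most $\Delta_i=2HV_i(A_{B'})$. By (10), $\sum_i\Delta_i^2\le8H^2vL/\varepsilon$. McDiarmid's inequality [17] bounds the probability of a deviation $s$ from the mean by $2\exp(-2s^2/\sum_i\Delta_i^2)$. Thus, w.h.p., all such $B'$ satisfy
$$|V(A_{B'})+Y_{B'}-V(G_{B'})|\le2\varepsilon L .$$
A budget with $V(A_{B'})\ge(1-8\varepsilon)L$ passes in any case. It follows that $B'$ passes if $V(G_{B'})\ge(1-6\varepsilon)L$, and passes only if $V(G_{B'})\ge(1-10\varepsilon)L$.

For the budget $B$ of Theorem 1, every $i\in O\setminus E_B$ has $\bar V_i(A_B)<c_i/P_B$. Hence $V(G_B)\ge L_0-B/P_B=(1-6\varepsilon)L$, and $B$ passes. With (10), we conclude that
$$\hat B\le(1+\varepsilon)C,\qquad C((1-10\varepsilon)L)\le2\hat B/\varepsilon^2 .\tag{11}$$

**Step 3: service and payment.** Now remove the conditioning on $X$, and fix in advance a set $O''$ attaining $C((1-10\varepsilon)L)$. Each user lies in $X\cup X'$ independently with probability at most $2\varepsilon$. Weighting $O''$ as in the proof of Theorem 1 shows that, w.h.p., the set $T=O''\setminus(X\cup X')$ has value at least $(1-13\varepsilon)L$.

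Let $p=2\hat B/(\varepsilon^3L)$ be the posted price. By (11), $c(T)/p\le\varepsilon L$. If the service were incomplete at the deadline, (4) would give $V(S)\ge(1-14\varepsilon)L\ge R$, a contradiction. The total payment is at most
$$p(R+v)\le pL\le\frac{2(1+\varepsilon)C}{\varepsilon^3}\le\frac{3C}{\varepsilon^3}.\qquad\blacksquare$$
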